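# Encode First, Subtract Second: Sparse Shifts Identify Concepts at Unlimited Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse shift autoencoders (SSAEs) learn steering vectors from differences between paired embeddings. A linear encoder gives the same result whether it is applied before or after the subtraction. We ask which order identifies concepts once the encoder and the number of latents are unrestricted. Subtracting first leads to memorization. We prove that encoding first identifies the concepts, up to a sharp threshold. Take $n$ independent, balanced binary concepts with random directions in $\mathbb R^d$, where $\log n=o(d)$, and let a pair flip them independently, $s$ at a time on average. Then the $\ell_1$-constrained objective recovers every concept exactly, at every width from $n$ upward, until

$$s=(1+o(1))\min\{\sqrt n,\ 2d/\pi\}.$$

No choice of directions has an asymptotically higher threshold, and recovery is stable with a dimension-free constant. For arbitrary shift distributions we give a sufficient condition that covers categorical concepts and is also necessary for orthonormal binary ones.

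## 1 Introduction

Unsupervised interpretability aims to recover the concepts in a language model's activations without knowing how many there are or how to read them out. This invites wide dictionaries and expressive encoders. For sparse autoencoders, however, unlimited capacity defeats the purpose: the $\ell_1$ objective is minimized by giving each data point its own latent (Bach et al., 2008; Dorrell, 2026).

Joshi et al. (2025) propose to model *shifts*, the differences between embeddings of texts that disagree in only some concepts. They prove that their SSAE is identifiable under an $\ell_0$ constraint. The proof uses a linear encoder, exactly one latent per concept, linearly independent concept directions and continuously distributed shifts. It does not reveal how much of the guarantee is due to the pairs and how much to the small model.

We separate the two by removing all limits on capacity. This forces a choice that linearity hides, between the codes $r(z-\tilde z)$ and $r(z)-r(\tilde z)$. The first is a sparse autoencoder on a new dataset, and it memorizes. The second behaves very differently.

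This paper 1) gives a condition on the shift distribution under which encoding first disentangles concepts at any width; 2) shows that, for orthonormal concepts and independent flips, the optimum jumps directly from the true concepts to memorization; and 3) finds the sharp threshold for random directions, with up to $e^{o(d)}$ concepts in $d$ dimensions. The concepts are dense throughout, and only their changes are sparse.

> **What does unlimited capacity mean?** The decoder is linear and has any finite number of unit columns. Each latent is an arbitrary function of the input. Identification in this setting carries over to every architecture that can express the true encoder.

## 2 Problem formulation

A text is described by a state $c=(c_1,\dots,c_n)$ of $n\ge2$ concepts, each with finitely many values, and at least two. These are the varying concepts of Joshi et al. All other concepts are held fixed.

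**Assumption 1 (Additive embeddings).** The embedding is $z(c)=\sum_i z_i(c_i)\in\mathbb R^d$, and distinct states have distinct embeddings.

Let $E_i$ be the span of the differences between values of $z_i$. The second clause only serves to make every function of $c$ a function of $z$. It does not require $n\le d$.

**Assumption 2 (Paired states).** The pairs $(c_i,c_i')$ are independent across $i$, each pair is exchangeable, and every value has positive probability. An independent random set $S\subseteq[n]$ determines the second state: $\tilde c_i=c_i'$ for $i\in S$, and $\tilde c_i=c_i$ otherwise. For each $i$:

1. $p_i:=\mathbb P(i\in S)>0$;
2. any two states with the same $c_i$ are joined by a chain of possible pairs with $i\notin S$.

The last condition is our counterpart of the support variability assumption of Joshi et al. We write $s=\mathbb E|S|$.

In the **binary model**, $c_i$ is a uniform sign, $c_i'=-c_i$, and $z=Ac$, where $A$ has unit columns $a_i$. For $d\ge2$, almost every such $A$ satisfies Assumption 1. We speak of **independent flips** when each $i$ enters $S$ independently with probability $\varepsilon=s/n\in(0,1)$.

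**Main goal.** We want to know when the law of the pairs singles out the concepts and their directions among codes of all sizes.

**Key idea.** If each text is encoded separately, a latent pays for every pair that crosses one of its level sets. Identification becomes an isoperimetric problem, in which a single concept must explain more of the embedding per unit of boundary than any other set of states.

## 3 Encode-first shift autoencoders

For a function $f$ of the state, put

$$\Delta f=\tfrac12\big(f(c)-f(\tilde c)\big),\qquad \mathrm{TV}(f)=\mathbb E|\Delta f|.$$

Write $\mathrm{TV}=\mathrm{TV}_i+\mathrm{TV}_{-i}$ for the contributions of the events $i\in S$ and $i\notin S$.

A *code* consists of a decoder $W$ with unit columns $w_1,\dots,w_K$ and arbitrary real functions $r_1,\dots,r_K$ of the state. We study

$$\min_{W,r}\ \mathbb E\|\Delta z-W\Delta r\|^2\quad\text{subject to}\quad \operatorname{cost}(r):=\sum_j\mathrm{TV}(r_j)\le\beta. \tag{1}$$

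For linear $r$, this is the $\ell_1$ objective of Joshi et al., with their decoder normalization and without bias terms.

A code is *exact* if its reconstruction error is zero. It is *disentangled* if each nonconstant latent is a function of one concept $c_i$ and has its decoder column in $E_i$.

In the binary model the true code $(A,c)$ is exact and costs $s$. Like Joshi et al., we set the budget to the true cost, $\beta=s$. We say that the concepts are **identified** if every exact code of cost at most $s$ is disentangled. Equivalently, all solutions of (1) are disentangled, for every $K\ge n$.

Write $\hat f(i)=\mathbb E[c_if]$. In the binary model, $\mathbb E[c_i\Delta f\mid S]=\hat f(i)$ whenever $i\in S$. Hence every exact code satisfies

$$\sum_j\hat r_j(i)\,w_j=a_i\qquad\text{for all } i. \tag{2}$$

In particular, an exact disentangled code contains every $a_i$ up to sign, and it costs at least $s$.

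**Subtracting first.** An unrestricted encoder of $\Delta z$ can give each possible shift its own latent. In the binary model this costs $\mathbb E\|\Delta z\|\le\mathbb E\sqrt{|S|}$. It therefore beats the true code as soon as two concepts sometimes change together.

## 4 Identifiability analysis

We first allow arbitrary dependence among the changes, and then turn to superposition. Full proofs are in Appendix A.

**Proposition 1 (Disentanglement at every width).** *Under Assumptions 1 and 2, suppose that*

$$\Big\|\sum_{i\in T}p_iu_i\Big\|<\mathbb P(S\cap T\neq\emptyset)\quad\text{for all } |T|\ge2\text{ and all unit }u_i\in E_i. \tag{3}$$

*Then every exact code that is not disentangled can be replaced by a strictly cheaper exact code that is. In the binary model, the concepts are identified.*

For example, (3) holds if the $E_i$ are orthogonal, all $p_i$ equal $p$, and $\mathbb P(j\in S\mid i\in S)<1/(1+\sqrt n)$ for $i\ne j$. Indeed, the second moment bound for $|S\cap T|$ then gives $\mathbb P(S\cap T\ne\emptyset)>p\sqrt{|T|}$.

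**Proposition 2 (Concepts or memorization).** *Consider the binary model with orthonormal $a_i$, under Assumption 2.*

1. *The concepts are identified if and only if $\mathbb P(S\cap T\ne\emptyset)>(\sum_{i\in T}p_i^2)^{1/2}$ for all $|T|\ge2$.*
2. *For independent flips, this is equivalent to $s<\sqrt n\,(1-(1-\varepsilon)^n)$.*
3. *If the inequality in part 2 is strictly reversed, every cheapest exact code memorizes. Each nonconstant latent is constant outside one pair of opposite states $\pm c^*$, and its column is $\pm z(c^*)/\sqrt n$.*

**Identifiability in superposition.** Condition (3) is governed by the worst state. When $n\gg d$, there are rare states in which very many directions line up, and the condition becomes wasteful. Our main result removes this loss. Let $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$, and let $\|A\|$ be the operator norm.

**Proposition 3 (Identifiability in superposition).** *Consider the binary model with independent flips.*

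*(a) For each $\eta\in(0,1)$ there are $\mu_0>0$ and $n_0$ such that the concepts are identified whenever $\mu\le\mu_0$, $n\ge n_0$ and*

$$s\le(1-\eta)\min\Big\{\sqrt n,\ \frac{2n}{\pi\|A\|^2}\Big\}. \tag{4}$$

*(b) Under the same conditions, take any code with $\mathbb E\|\Delta z-W\Delta r\|^2\le\varrho^2\,\mathbb E\|\Delta z\|^2$, where $\varrho\ge0$. Let $i(j)$ maximize $|\langle w_j,a_i\rangle|$. Then*

$$\sum_j\Big[\big(1-|\langle w_j,a_{i(j)}\rangle|\big)\mathrm{TV}(r_j)+\mathrm{TV}_{-i(j)}(r_j)\Big]\le\frac{200}{\eta^2}\big(\operatorname{cost}(r)-s+2\varrho s\big).$$

*(c) For every $A$, the concepts are not identified if $s>\min\{\sqrt n,\ 2(d+1)/\pi\}$.*

**Corollary 4 (Sharp threshold).** *Let the $a_i$ be independent and uniform on the unit sphere, with $n\to\infty$ and $\log n=o(d)$. Put $s^*=\min\{\sqrt n,2d/\pi\}$ and fix $\eta\in(0,1)$. With probability tending to one, independent flips identify the concepts for all $0<s\le(1-\eta)s^*$ and for no $s\ge(1+\eta)s^*$.*

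**Proof sketch.** Two codes compete with the truth. A lookup table costs at most $\sqrt n$, and a random orthonormal basis costs at most about $\sqrt{2sd/\pi}$. To show that nothing wins earlier, we construct a dual certificate and test it against every set of states. For large sets, hypercontractivity reduces the test to one for linear encoders. For exponentially small sets, we construct a flow along the pairs that follows the shell on which the embeddings concentrate.

**Extracting steering vectors.** When the concepts are identified, every active column is $\pm a_i$, and every $a_i$ occurs. Surplus latents can only be constant or duplicates. By part (b), a nearly optimal code spends only a small fraction of its budget on misaligned columns or on responses to other concepts.

## 5 Practical implications

**Random pairs.** Joshi et al. suggest that pairs may be sampled uniformly from a dataset. In the binary model this means $\varepsilon=1/2$. By Proposition 2, such pairs identify orthonormal concepts at unlimited capacity exactly when $n\le3$. By Proposition 3(c), they fail for every geometry when $n\ge5$. Unrestricted encoders therefore need pairs of related texts.

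**Limitations.** Our results concern population objectives and independent concept values. They give no guarantee for an optimizer or for a finite sample, on which an unrestricted encoder could fit disjoint pairs separately. When $n\gg d$, computing $c$ from $Ac$ needs high precision, so it is more natural to let the encoder read the text. We report no experiments.

## 6 Related work

**Sparse changes.** Joshi et al. (2025) build on an $\ell_0$ argument of Lachapelle et al. (2023). Their theorem allows dependent concepts and much denser shifts than ours, within the small model described in Section 1. Locatello et al. (2020) and Ahuja et al. (2022) identify latents from pairs when the latent dimension is fixed in advance.

Penalizing differences of codes is an established idea (Mobahi et al., 2009), and Bhalla et al. (2025) add a temporal contrastive loss to sparse autoencoders. The closest guarantee is that of Klindt et al. (2021). They show that two injective generators with the same sparse transition prior and the same law of pairs agree up to signed permutation. In our setting, a competing code need not share the dimension or the distribution of the true one.

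**Dictionary learning.** Global guarantees for complete dictionaries include uniqueness of the sharp local minimum (Wang et al., 2020) and identification by a volume criterion (Hu and Huang, 2023). Nelson et al. (2026) prove near-identifiability of sparse autoencoders under an approximate restricted isometry condition on the learned models. We impose no condition on the learned dictionary beyond unit columns. The convex view of unlimited width comes from Bach et al. (2008), and Dorrell (2026) uses it to explain unending feature splitting.

**Isoperimetry.** The duality between flows and level sets is classical (Strang, 1983), and the integral in Appendix A.2 is a Lovász extension (Lovász, 1983). The split into large and small coefficients in Appendix A.5 follows the $2/\pi$ theorem of Khot et al. (2007). Majority Is Stablest (Mossel et al., 2010) concerns functions with small influences and has an additive error. Exact identification needs a bound for all sets, however small, with equality at single coordinates.

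## 7 Conclusion

Sparse shifts can identify concepts with no restriction on width or encoder, provided that the subtraction follows the encoding. For independent flips and random directions, the true code remains optimal, to leading order, until a lookup table or a random basis overtakes it. The corresponding threshold for dependent concept values remains open.

## Appendix A: Theory

### A.1 Notation and tools

On the uniform cube, $\hat f(J)=\mathbb E[f\prod_{i\in J}c_i]$, and $f^{\ge k}$ and $f^{\le k}$ keep the Fourier terms of the indicated degrees. We write $\|f\|_p$ for the $L^p$ norm and $\Phi$ for the standard normal distribution function. We use four standard facts.

- **Hypercontractivity** (O'Donnell, 2014, Ch. 9). For $p\ge2$, $\|f\|_p^2\le\sum_J(p-1)^{|J|}\hat f(J)^2$.
- **Small-set expansion** (same source). For independent flips with $\varepsilon\le1/2$, $\mathbb P(\tilde c\in B\mid c\in B)\le\mathbb P(B)^{\varepsilon/(1-\varepsilon)}$.
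- **Convex concentration** (Boucheron et al., 2013, Thm. 6.10, rescaled). If $f$ is convex and $L$-Lipschitz on $\mathbb R^n$, then $\mathbb P(f(c)>\mathbb Ef+t)\le e^{-t^2/(8L^2)}$.
- **Lindeberg's bound.** Let the $X_i$ be independent, and let $N$ be Gaussian with the mean and variance of their sum. Then $|\mathbb Ef(\sum X_i)-\mathbb Ef(N)|\le C\|f'''\|_\infty\sum\mathbb E|X_i-\mathbb EX_i|^3$, with $C$ absolute.

### A.2 Proof of Proposition 1 (disentanglement)

Let $P_i$ be the orthogonal projection onto $E_i$. For a latent $f$, put $f^i=\mathbb E[f\mid c_i]$ and $t_i(f)=\frac12\mathbb E|f^i(c_i)-f^i(c_i')|$.

Given $S\ni i$ and $(c_i,c_i')$, the other coordinates of $c$ have their product law, and so do those of $\tilde c$. Thus

$$\mathbb E[\Delta f\mid S,c_i,c_i']=\tfrac12\big(f^i(c_i)-f^i(c_i')\big). \tag{5}$$

By Jensen's inequality, $\mathbb E[|\Delta f|\mid S]\ge t_i(f)$ for each $i\in S$. With $T_x=\{i:t_i(f)>x\}$, it follows that

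$$\mathrm{TV}(f)\ge\mathbb E\max_{i\in S}t_i(f)=\int_0^\infty\mathbb P(S\cap T_x\ne\emptyset)\,dx, \tag{6}$$

where the empty maximum is zero.

For a unit vector $w$, we have $\sum_{i\in T}p_i\|P_iw\|=\langle w,\sum_{i\in T}p_iu_i\rangle$ for suitable unit $u_i\in E_i$. By (3) this is less than $\mathbb P(S\cap T\ne\emptyset)$ when $|T|\ge2$. The weak inequality is trivial when $|T|\le1$. Hence

$$\mathrm{TV}(f)\ge\sum_ip_i\|P_iw\|\,t_i(f), \tag{7}$$

with strict inequality if two of the $t_i(f)$ are positive.

Given an exact code, form a new code with latent $\|P_iw_j\|r_j^i$ and column $P_iw_j/\|P_iw_j\|$ for each $(i,j)$ with $P_iw_j\ne0$. It is disentangled. Apply (5) to $\Delta z=W\Delta r$ and then project by $P_i$. This gives, almost surely,

$$z_i(c_i)-z_i(c_i')=\sum_jP_iw_j\big(r_j^i(c_i)-r_j^i(c_i')\big).$$

Summing over $i\in S$ shows that the new code is exact. Its cost is the sum of the right sides of (7) over $(f,w)=(r_j,w_j)$.

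Suppose it is not strictly cheaper. Then (7) is an equality for each $j$, so at most one $t_i(r_j)$ is positive.

If none is positive, then $\mathrm{TV}(r_j)=0$. Assumption 2, applied to two different indices, shows that $r_j$ is constant.

If $t_i(r_j)>0$, then $\mathrm{TV}(r_j)=p_i\|P_iw_j\|t_i(r_j)$, while $\mathrm{TV}_i(r_j)\ge p_it_i(r_j)$. So $w_j\in E_i$ and $\mathrm{TV}_{-i}(r_j)=0$. By Assumption 2, $r_j$ depends only on $c_i$. The original code was therefore disentangled.

In the binary model, exact disentangled codes cost at least $s$. All other exact codes thus cost more than $s$. ∎

### A.3 Proof of Proposition 2 (concepts or memorization)

**Part 1.** Sufficiency is Proposition 1. Conversely, suppose that $|T|\ge2$ and $\mathbb P(S\cap T\ne\emptyset)\le b:=(\sum_{i\in T}p_i^2)^{1/2}$.

In the true code, multiply latent $i$ by $1-p_i$ for each $i\in T$. For each $u\in\{\pm1\}^T$, add the latent $b\,\mathbf 1\{c_T=u\}$ with column $b^{-1}\sum_{i\in T}p_iu_ia_i$. The result is exact and not disentangled. It costs $s-b^2+b\,\mathbb P(S\cap T\ne\emptyset)\le s$.

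**Part 2.** Let $\Lambda(k)=(1-(1-\varepsilon)^k)/\sqrt k$. The condition in part 1 says that $\Lambda(k)>\Lambda(1)$ for $2\le k\le n$. With $x=-k\ln(1-\varepsilon)$,

$$\frac{d\ln\Lambda}{d\ln k}=\frac{x}{e^x-1}-\frac12,$$

which is strictly decreasing. So $\Lambda(k)>\min\{\Lambda(1),\Lambda(n)\}$ for $1<k<n$. The condition reduces to $\Lambda(n)>\varepsilon$, as claimed.

**Part 3.** Now $\Lambda(k)>\Lambda(n)$ for $1\le k<n$. Since $t_i(f)=|\hat f(i)|$, (6) and the triangle inequality give

$$\mathrm{TV}(f)\ge\Lambda(n)\int_0^\infty\sqrt{|T_x|}\,dx\ge\Lambda(n)\Big(\sum_i\hat f(i)^2\Big)^{1/2}.$$

By (2), an exact code satisfies

$$n=\sum_j\Big\langle w_j,\sum_i\hat r_j(i)a_i\Big\rangle\le\frac{\operatorname{cost}(r)}{\Lambda(n)}.$$

The *lookup table*, with latent $\|z(u)\|\mathbf 1\{c=u\}$ and column $z(u)/\|z(u)\|$ for each state $u$, costs exactly $n\Lambda(n)$. Hence all these inequalities are equalities for a cheapest code.

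Take a nonconstant latent $f$ of such a code. Equality forces each $T_x$ to be empty or all of $[n]$. After relabelling signs, $\hat f(i)=t>0$ for every $i$, and the column is $z(c^*)/\sqrt n$ with $c^*=(1,\dots,1)$.

Equality in (6) gives $c_i\Delta f\ge0$ for every pair and every $i\in S$. So $\Delta f=0$ whenever $c$ takes both signs on $S$. In other words, $f$ agrees on any two states that are incomparable in the coordinatewise order. Distinct states with the same number $k$ of plus signs are incomparable. Levels $k$ and $k+1$ contain an incomparable pair when $1\le k\le n-2$. Thus $f$ is constant outside $\pm c^*$. ∎

### A.4 Proof of Proposition 3 and Corollary 4 (superposition)

Call $\phi(c,\tilde c)$ a *flow* if it changes sign when its arguments are swapped, and put $\operatorname{div}\phi=\mathbb E[\phi\mid c]$. By exchangeability,

$$\mathbb E[f\operatorname{div}\phi]=\mathbb E[\phi\,\Delta f]. \tag{8}$$

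Write

$$\delta=\Delta c,\qquad D=\Delta z=A\delta,\qquad y=\varepsilon z=\operatorname{div}D,\qquad\gamma=\eta^2/100.$$

Note that $\mathbb E\|D\|^2=s$. The following lemma is proved in Appendix A.5.

**Lemma 5 (Certificate).** *Assume (4), with $\mu$ small enough and $n$ large enough in terms of $\eta$. There is an $\mathbb R^d$-valued function $q$ of the state with $\|q\|_2\le\varepsilon$ such that $\tau=y-q^{\ge2}$ has the following property. For every $f$, every unit $v$ and every $i$ maximizing $|\langle v,a_i\rangle|$,*

$$\mathbb E[f\langle v,\tau\rangle]\le|\langle v,a_i\rangle|\,\mathrm{TV}_i(f)+(1-\gamma)\mathrm{TV}_{-i}(f). \tag{9}$$

**Parts (a) and (b).** Let $R=z-Wr$, so that $\mathbb E\|\Delta R\|^2\le\varrho^2s$. By (8),

$$\mathbb E\langle y,R\rangle=\mathbb E\langle D,\Delta R\rangle\le\varrho s.$$

We may assume $\varepsilon\le1/2$. Then

$$\mathbb E\|\Delta R\|^2=\tfrac12\sum_J\big(1-(1-2\varepsilon)^{|J|}\big)\|\hat R(J)\|^2\ge\varepsilon\|R-\mathbb ER\|_2^2.$$

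Therefore $|\mathbb E\langle q^{\ge2},R\rangle|\le\varepsilon\varrho\sqrt n\le\varrho s$, and so $\mathbb E\langle\tau,R\rangle\le2\varrho s$.

Since $z$ has degree one, $\mathbb E\langle\tau,z\rangle=s$. Summing (9) over the latents now gives

$$s-2\varrho s\le\operatorname{cost}(r)-\sum_j\Big[\big(1-|\langle w_j,a_{i(j)}\rangle|\big)\mathrm{TV}_{i(j)}(r_j)+\gamma\,\mathrm{TV}_{-i(j)}(r_j)\Big].$$

Each bracket is at least $\gamma/2$ times the corresponding bracket in (b), which proves (b).

For an exact code of cost at most $s$, all the brackets vanish. Each $r_j$ then depends only on $c_{i(j)}$, and $w_j=\pm a_{i(j)}$ unless $r_j$ is constant. This proves (a).

**Part (c).** An exact code of cost below $s$ cannot be disentangled, so it suffices to find one. The lookup table costs at most $\mathbb E\|z\|\le\sqrt n$.

Alternatively, take a Haar random orthogonal matrix $W$ and $r=W^\top z$. Let $b_d$ be the mean length of a standard Gaussian vector in $\mathbb R^d$. From $b_db_{d+1}=d$ and $b_{d+1}\le\sqrt{d+1}$, the expected cost is

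$$\frac{d\sqrt{2/\pi}}{b_d}\,\mathbb E\|D\|\le\sqrt{2s(d+1)/\pi}.$$

Under the hypothesis of (c), one of the two bounds is less than $s$. ∎

**Corollary 4.** We have $\mathbb P(|\langle a_i,a_j\rangle|>t)\le2e^{-dt^2/2}$, so $\mu\to0$ in probability.

Obtain $A$ by normalizing the columns of a standard Gaussian matrix. With probability tending to one, all its columns have length $(1+o(1))\sqrt d$. Its norm exceeds $\sqrt d+\sqrt n+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence, with probability tending to one,

$$\frac n{\|A\|^2}\ge(1-o(1))\big(n^{-1/2}+d^{-1/2}\big)^{-2}\ge(1-o(1))\min\{d,2\sqrt n\}.$$

Apply part (a) with $\eta/2$, and part (c). ∎

### A.5 Proof of Lemma 5 (the certificate)

Put $\kappa=\varepsilon\sqrt n$ and $\sigma^2=2(1-\eta)/\pi$. Condition (4) says that

$$\kappa\le1-\eta,\qquad \varepsilon\|A\|^2\le\sigma^2<1.$$

In particular $\varepsilon\le n^{-1/2}$. Below, $o(1)$ denotes a quantity that tends to zero with $\max\{\mu,\varepsilon\}$, at a rate depending only on $\eta$. We take $\mu$ and $\varepsilon$ small throughout.

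**Step 1: Preliminary estimates.** Let $\zeta=\max\{\sqrt{2\mu},\varepsilon^{1/4}\}$. Suppose that $\|u\|\le1$ and that $k$ indices satisfy $|\langle u,a_i\rangle|>\zeta$. The Gram matrix of these $a_i$ has norm at most $1+k\mu$, so $k\zeta^2\le1+k\mu$. Therefore

$$\varepsilon k\le2\sqrt\varepsilon,\qquad \varepsilon\sum_i|\langle u,a_i\rangle|^3\le\zeta+2\sqrt\varepsilon=o(1). \tag{10}$$

Define the odd function $F(t)=2\Phi(t/\omega)-1$, where $\omega^2=\eta^2/(2\pi)$. Its derivatives of each order are bounded in terms of $\eta$. For $N\sim\mathcal N(a,b^2)$,

$$\mathbb EF(N)=2\Phi\Big(\frac a{\sqrt{b^2+\omega^2}}\Big)-1. \tag{11}$$

We also need

$$2\Phi(x)-1\ge\frac{x}{\sqrt{x^2+\pi/2}}\qquad(x\ge0). \tag{12}$$

To see this, note that the difference vanishes at $0$ and at infinity. Its derivative has the sign of $3\ln(1+2x^2/\pi)-x^2$, which is first positive and then negative.

**Step 2: Definition of $q$.** Let $\psi(y)$ equal $1$ for $\|y\|^2\le\kappa^2+\gamma$, equal $0$ for $\|y\|^2\ge\kappa^2+2\gamma$, and be linear in $\|y\|^2$ in between. Set

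$$q=(1-\psi(y))\,y,\qquad\lambda=\gamma^2/288.$$

The map $c\mapsto\|y\|$ is convex and $\sqrt\varepsilon$-Lipschitz, with mean at most $\kappa$. If $q\ne0$, then $\|y\|>\kappa+\gamma/3$. This event has probability at most $e^{-4\lambda/\varepsilon}$. Since $\mathbb E\|y\|^4\le3\kappa^4\le3$, Cauchy–Schwarz gives

$$\|q\|_2\le2e^{-\lambda/\varepsilon}\le\varepsilon. \tag{13}$$

**Step 3: Reduction to sets.** Fix $v$ and put $\theta_i=\langle v,a_i\rangle$. Relabel the concepts so that the maximizing index is $1$. Let

$$m=\langle v,y\rangle=\varepsilon\sum_i\theta_ic_i,\qquad g=\langle v,\tau\rangle-\varepsilon\theta_1c_1.$$

By (8), $|\mathbb E[f\varepsilon c_1]|=|\mathbb E[\delta_1\Delta f]|\le\mathrm{TV}_1(f)$. So it remains to prove that $\mathbb E[fg]\le(1-\gamma)\mathrm{TV}_{-1}(f)$.

Since $\mathbb E[g\mid c_1]=0$, neither side changes if we subtract from $f$ its median on each half-cube $\{c_1=\pm1\}$. Both sides then decompose over the two half-cubes and over the level sets $\{f>t\}$ and $\{f<-t\}$, $t>0$. Replacing $v$ by $-v$ negates $g$. It therefore suffices to show that

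$$\mathbb E[g\mathbf 1_B]\le(1-\gamma)\,\partial B,\qquad\text{where }\partial B:=\mathrm{TV}_{-1}(\mathbf 1_B), \tag{14}$$

for every nonempty $B$ that lies in one half-cube and has $\alpha:=\mathbb P(B)\le1/4$.

Put $\ell=\ln(1/\alpha)>1$. Small-set expansion inside the half-cube gives

$$\partial B\ge(1-\varepsilon)\,\alpha\,\big(1-(2\alpha)^\varepsilon\big)\ge\frac\alpha3\min\{1,\varepsilon\ell\}. \tag{15}$$

Also, $\mathrm{TV}(\mathbf 1_B)=\partial B+\varepsilon\alpha$.

**Step 4: Large sets, $\varepsilon\ell\le\lambda$.** We build a flow $\phi$ that depends only on $\delta$, vanishes when $1\in S$, and satisfies

$$|\phi|\le1-5\gamma,\qquad\mathbb E[\phi\,\delta_i]=\varepsilon\theta_i\quad(i\ge2). \tag{16}$$

Let $H=\{1\}\cup\{i:|\theta_i|>\zeta\}$. By (10), $(1-\varepsilon)^{|H|}=1-o(1)$. Let $\chi_i$ be independent auxiliary signs, with means to be chosen. Define

$$\phi=\begin{cases}\theta_i\delta_i\,(1-\varepsilon)^{1-|H|}&\text{if }S\cap H=\{i\}\text{ with } i\ge2,\\[2pt](1-5\gamma)\,\mathbb E_\chi F\big(\sum_{j\notin H}\chi_j\theta_j\delta_j\big)&\text{if }S\cap H=\emptyset,\\[2pt]0&\text{otherwise.}\end{cases}$$

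This is odd in $\delta$, so it is a flow. For $i\ge2$ we have $2\theta_i^2\le\theta_1^2+\theta_i^2\le1+\mu$, which gives the bound on $|\phi|$. The identity in (16) is immediate for $i\in H\setminus\{1\}$.

For $i\notin H$, the $\delta_j$ are independent and symmetric, so

$$\mathbb E[\phi\,\delta_i]=\varepsilon\theta_i\,(1-5\gamma)(1-\varepsilon)^{|H|}M_i\,\mathbb E\chi_i,\qquad M_i=\tfrac12\int_{-1}^1\mathbb EF'(X_i+t\theta_i)\,dt.$$

Here $X_i=\sum_{j\notin H,\,j\ne i}\theta_j\delta_j$ is centred and has variance at most $\sigma^2$. Use $|\theta_i|\le\zeta$, Lindeberg's bound with (10), and the derivative of (11) at $a=0$. They give

$$M_i\ge\sqrt{\frac{2/\pi}{\sigma^2+\omega^2}}-o(1)=\frac1{1-\eta/2}-o(1)\ge1+10\gamma.$$

Since $(1-5\gamma)(1+10\gamma)>1$, some choice of $\mathbb E\chi_i\in(0,1]$ yields (16).

Let $h=\operatorname{div}\phi$, an odd function of $c$. Given $\delta$, the unflipped coordinates of $c$ are independent uniform signs. Hence $\hat h(J)=\mathbb E[\phi\prod_{i\in J}\delta_i]$. By (16), the degree one part of $h$ is $\varepsilon\sum_{i\ge2}\theta_ic_i$, and so

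$$g=h-h^{\ge3}-\langle v,q^{\ge2}\rangle.$$

We bound the three terms on $B$. First, (8) gives $\mathbb E[h\mathbf 1_B]\le(1-5\gamma)\partial B$.

Second, the functions $\varepsilon^{-|J|/2}\prod_{i\in J}\delta_i$ are orthonormal, so $\sum_J\varepsilon^{-|J|}\hat h(J)^2\le1$ by Bessel's inequality. As $\varepsilon\ell\le1$, hypercontractivity yields $\|h^{\ge3}\|_{\ell+1}\le(\varepsilon\ell)^{3/2}$. By Hölder's inequality and (15),

$$\mathbb E\big[|h^{\ge3}|\mathbf 1_B\big]\le3\alpha(\varepsilon\ell)^{3/2}\le9\sqrt\lambda\,\partial B\le\gamma\,\partial B.$$

Third, $\alpha\ge e^{-\lambda/\varepsilon}$, so (13) and (15) give

$$\big|\mathbb E[\langle v,q^{\ge2}\rangle\mathbf 1_B]\big|\le\sqrt\alpha\,\|q\|_2\le2\alpha e^{-\lambda/(2\varepsilon)}=o(1)\,\partial B.$$

Adding the three bounds proves (14) for large sets.

**Step 5: Small sets, $\varepsilon\ell>\lambda$.** Now $\partial B\ge\lambda\alpha/3$. So a function that is uniformly $o(1)$ contributes only $o(1)\,\partial B$ on $B$, and $\mathrm{TV}(\mathbf 1_B)=(1+o(1))\partial B$.

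We have $\tau=\psi(y)y+q^{\le1}$. By (13) and $\sqrt n\le1/\varepsilon$, every state satisfies $|\langle v,q^{\le1}\rangle|\le\sqrt{n+1}\,\|q\|_2=o(1)$. Thus $g=\psi(y)m+o(1)$ uniformly. We will find a flow with $|\phi|\le1$ and

$$\operatorname{div}\phi\ge(1+10\gamma)\,\psi(y)\,m-o(1)\quad\text{at every state}. \tag{17}$$

By (8), this gives $\mathbb E[g\mathbf 1_B]\le\big((1+10\gamma)^{-1}+o(1)\big)\partial B$, which implies (14).

Let $\bar y=y-\varepsilon D$ be the midpoint of $y(c)$ and $y(\tilde c)$, and let $\bar m=\langle v,\bar y\rangle$. Define

$$\Psi(y)=\psi(y)\min\{1,\varepsilon^{-1/4}\langle v,y\rangle_+\},\qquad U=\langle v-\bar m\bar y,\,D\rangle,\qquad\phi=\Psi(\bar y)F(U).$$

Swapping the pair fixes $\bar y$ and negates $D$, so $\phi$ is a flow. For the rest of the proof, all expectations are conditional on $c$.

Write $D=y+D_0$, where $D_0=\sum_i(\mathbf 1\{i\in S\}-\varepsilon)c_ia_i$. Expanding in these independent centred terms gives

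$$\mathbb E\|D_0\|^2=(1-\varepsilon)s,\qquad\operatorname{Var}\|D_0\|^2\le s+2\varepsilon^2\|A^\top A\|_F^2\le3s. \tag{18}$$

The last step uses $\|A^\top A\|_F^2\le n\|A\|^2$.

Note that $\varepsilon s=\kappa^2\le1$, and that $\varepsilon\|y\|\le\varepsilon\|A\|\kappa\le\sqrt\varepsilon$ at every state. Hence $\|\bar y-y\|_2\le2\sqrt\varepsilon$. Since $\Psi$ has Lipschitz constant at most $2/\gamma+\varepsilon^{-1/4}$,

$$\operatorname{div}\phi=\Psi(y)\,\mathbb EF(U)+o(1). \tag{19}$$

Suppose $\Psi(y)>0$. Then $m>0$ and $m^2\le\|y\|^2\le\kappa^2+2\gamma\le1-\eta/2$. The variable $\langle y,D\rangle$ has mean and variance at most $1$. By (18), $\varepsilon\|D\|^2=\kappa^2+o(1)$ in $L^2$. Consequently

$$U=\langle v,D\rangle-\bar m\big(\langle y,D\rangle-\varepsilon\|D\|^2\big)=\langle v-my,\,D\rangle+m\kappa^2+o(1)\quad\text{in }L^1.$$

The main term is a constant plus a sum of independent variables. Its mean is

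$$m(1-\|y\|^2+\kappa^2)\ge(1-2\gamma)m.$$

Its variance is at most $\sigma^2(1-m^2)$, because $\|v-my\|^2=1-2m^2+m^2\|y\|^2\le1-m^2$.

Apply Lindeberg's bound, using (10) with $u=v-my$, and then (11) and (12):

$$\mathbb EF(U)\ge\frac{(1-2\gamma)\,m}{\sqrt{m^2+(1-\eta)(1-m^2)+\eta^2/4}}-o(1)\ge\frac{(1-2\gamma)\,m}{\sqrt{1-\eta^2/4}}-o(1)\ge(1+10\gamma)m-o(1).$$

The second inequality uses $1-m^2\ge\eta/2$, and the third uses $\eta^2=100\gamma$.

Finally, $\Psi(y)m\ge\psi(y)m-\varepsilon^{1/4}$ at every state. Together with (19), this proves (17), including at states where $\Psi(y)=0$. So (14) holds for small sets too, and the lemma follows. ∎
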